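\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{Coro}{Corollary}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Least-Overshoot Finite-time Consensus of Saturated Integrator Chains on Unknown Fixed Rooted Digraphs: A Sharp Disturbance Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies non-overshooting leader-following consensus for integrator chains of order $n\ge2$ with inputs bounded by one. The leader has an unknown input bounded by $\delta$, and the followers have matched disturbances bounded by $\gamma$. The followers run the same protocol on a common clock, and each measures only a weighted mean of relative states. They exchange no messages and know nothing about the fixed, leader-rooted directed graph. For $\delta+3\gamma<1$, we design a finite-time consensus protocol whose worst-case overshoot, at every instant and from every initial state, is the least that any centralized controller can achieve. Hence it avoids overshoot from every state from which a centralized controller can guarantee to do so. For $\delta+3\gamma\ge1$, no protocol of this class combines the latter property with even asymptotic consensus on all such graphs. If each follower also measures the last component of its own state, the threshold becomes the centralized one, $\delta+\gamma<1$.
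\end{abstract}

\section{Introduction}

In leader-following consensus, the agents of a Multi-Agent System (MAS) have to reproduce the state of a leader that most of them cannot observe. Applications add a time constraint, that agreement be reached in finite time, and a space constraint, that no follower pass the leader. The second is difficult for distributed control, since a follower must respect a boundary whose position it does not measure.

For a single system, non-overshooting control has been designed by backstepping \cite{krstic}, by homogeneous feedback with finite-time convergence \cite{polyakov}, and by sliding modes for the disturbed double integrator \cite{ruderman}. For MAS, asymptotic non-overshooting regulation is studied in \cite{schmid}. The closest work, and our starting point, is that of Li, Polyakov, Wang and Zheng \cite{li}, who obtain finite-time non-overshooting consensus of integrator chains on rooted digraphs. In a manner related to \cite{ren}, their agents transmit auxiliary vectors defined by a network-wide algebraic equation. Its solution is the vector of errors relative to the leader, so every follower in effect sees the leader without delay. Overshoot is excluded on a cone that depends on the gains, and matched disturbances of arbitrary sign are rejected for $n=2$.

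On the other hand, much is known about consensus without such an equation. Linear relative feedback with fixed gains loses stability in large, weakly connected networks when $n\ge3$ \cite{tegling}. Graph-independent protocols for saturated double integrators \cite{liu} and finite-time leader observers of any order \cite{aldana1,aldana2} rely on an exchange of internal variables. Prescribed performance control \cite{bech} needs no such exchange, but it gives practical convergence and no preassigned input bound. These designs do not address overshoot. Safe platooning under input constraints \cite{sadra,trakas} concerns second-order vehicles on a line, each of which measures the gap it has to protect. To our knowledge, it has remained open how much safety is lost when the followers cannot see the leader.

This paper answers that question for integrator chains of any order $n\ge2$ on fixed rooted digraphs. The inputs are bounded by $1$, the leader's input by $\delta$, and the followers' matched disturbances by $\gamma$. The followers know these bounds and share a clock. Each measures one weighted mean of relative states, receives no messages, and has no information on the graph, not even on whether the leader is among its neighbors.

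We prove that no safety is lost if $\delta+3\gamma<1$. One protocol then achieves finite-time consensus on all rooted graphs, with the same worst-case overshoot at every instant as the best centralized controller. The condition is also necessary, although centralized control needs only $\delta+\gamma<1$. One absolute scalar measurement per follower closes this gap.

The main idea is that a follower can measure how much braking authority its neighbors leave to it by first falling behind them. For $\gamma=0$ this leads to a feedback with one switch and a decreasing gain. For $\gamma>0$ we construct a maneuver that is always safe and that removes small errors exactly, and we repeat it on growing time scales by homogeneity. Several standard tools are used: relay tracking in networks \cite{cao}, sliding motion without a reaching phase \cite{utkin}, boundary layer estimates \cite{slotine}, the positive cascade of \cite{krstic,polyakov,li}, and a running maximum of the kind found in reflection problems \cite{harrison}.

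Section \ref{PF} states the problem and Section \ref{Pre} collects auxiliary results. Section \ref{MR} gives the two designs and proves that the threshold is sharp. Section \ref{Ex} works out an example, and Section \ref{Con} concludes.

\textit{Notations}: $\overline{1,N}$ stands for $1,\dots,N$; $\|\cdot\|$ is the maximum norm; vector inequalities hold componentwise; $\eta_1=(1,0,\dots,0)^\top\in\R^n$; $[s]_+=\max\{s,0\}$; $\Sign$ is the sign function with $\Sign0=[-1,1]$; $(\I f)(t)=\int_0^tf(s)ds$, and $\I^0f=f$; for $\zeta\in\R^n$,
\[
\pi_\zeta(t)=\sum\nolimits_{k=1}^n\zeta_k\tfrac{t^{k-1}}{(k-1)!}.
\]
Relations that involve inputs or derivatives of Lipschitz functions hold almost everywhere.

\section{Problem Formulation}\label{PF}

\subsubsection{Agent dynamics}
Let $n\ge2$. The leader $0$ and the followers $\overline{1,N}$ obey
\begin{equation}\label{dyn}
\begin{gathered}
\dot x_j=Ax_j+B(u_j+q_j),\quad x_j\in\R^n,\quad j=\overline{0,N},\\
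A=\left(\begin{smallmatrix}\mathbf 0&I_{n-1}\\0&\mathbf 0^\top\end{smallmatrix}\right),\quad
B=\left(\begin{smallmatrix}\mathbf 0\\1\end{smallmatrix}\right).
\end{gathered}
\end{equation}
The controls $u_j$ and the unknown signals $q_j$ are measurable, with
\[
u_0=0,\quad|q_0|\le\delta,\quad|u_i|\le1,\quad|q_i|\le\gamma,\quad i=\overline{1,N}.
\]
We call all the $q_j$ disturbances, and say that follower $i$ \emph{brakes} when $u_i=-1$. The consensus error $e$ consists of the vectors $e_i=x_i-x_0$. We write
\[
m=1-\delta-\gamma,\qquad\mu=1-\delta-3\gamma=m-2\gamma .
\]

\subsubsection{Network and measured data}
The network is a fixed digraph with weights $w_{ij}\ge0$ and $w_{ii}=0$, where $w_{ij}>0$ denotes an edge from $j$ to $i$. It is \emph{rooted}: a directed path leads from $0$ to every follower. For a family $f=(f_0,\dots,f_N)$ and a follower $i$, put
\[
\Delta_if=f_i-\sum\nolimits_{j=0}^Np_{ij}f_j,\qquad p_{ij}=w_{ij}\Big/\sum\nolimits_{k=0}^Nw_{ik}.
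\]
Follower $i$ measures only $z_i=\Delta_ix=\Delta_ie\in\R^n$.

\subsubsection{Protocols}
A \emph{protocol} is a causal rule, common to all followers, that produces $u_i$ from the history of $z_i$. It may depend on $n,\delta,\gamma$ and on time, but not on $N$ or on the graph.

To cover memory and discontinuous feedback, we identify a protocol with the set of signal pairs $(z,u)$ that it allows. These are defined on intervals $[0,t]$ or on $[0,\infty)$, and the set is closed under restriction to shorter initial intervals. A \emph{solution} is a trajectory of \eqref{dyn} in which every pair $(z_i,u_i)$ is allowed. For every rooted graph, initial state and choice of disturbances, we require that a solution exist on $[0,\infty)$ and that every solution on $[0,t]$ extend to $[0,\infty)$.

\subsubsection{Control problem}
Define the \emph{braking curves} and the \emph{front} by
\begin{equation}\label{front}
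\begin{aligned}
b_j(t)&=\pi_{x_j(0)}(t)-(1-\gamma)t^n/n!,\quad j=\overline{0,N},\\
F(t)&=\max\{x_{0,1}(t),b_1(t),\dots,b_N(t)\},
\end{aligned}
\end{equation}
and let
\[
\Omega^*=\{e:\ \pi_{e_i}(t)\le mt^n/n!,\ \forall t\ge0,\ \forall i=\overline{1,N}\}.
\]
A trajectory \emph{overshoots} if $e_{i,1}(t)>0$ for some $i$ and $t$.

\begin{Def}\label{def}
On a given graph, a protocol achieves

a) asymptotic consensus if $e(t)\to0$;

b) stable finite-time consensus if $e(t)=0$ for $t\ge T(e(0))$, with $T$ locally bounded, and $\sup_{t\ge0}\|e(t)\|\to0$ as $e(0)\to0$;

c) the least overshoot if $x_{i,1}(t)\le F(t)$ for all $i$ and $t\ge0$.

Each property must hold for all initial states, disturbances and solutions, and b) must hold uniformly in the last two.
\end{Def}

The next lemma justifies the name in c).

\begin{lem}\label{bench}
a) If $q_i\equiv\gamma$ for all followers, then all admissible controls give $\max_{j=\overline{0,N}}x_{j,1}(t)\ge F(t)$ for all $t$.

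b) If $e(0)\notin\Omega^*$, $q_0\equiv-\delta$ and $q_i\equiv\gamma$ for all followers, then all admissible controls produce an overshoot.

c) Under a least-overshoot protocol, no solution starting in $\Omega^*$ overshoots, and $\Omega^*$ is positively invariant.
\end{lem}
\begin{proof}
If $q_i\equiv\gamma$, then $x_{i,1}=b_i+\I^n(1+u_i)\ge b_i$, which gives a). Moreover,
\[
b_i(t)-x_{0,1}(t)\le\pi_{e_i(0)}(t)-mt^n/n!,
\]
with equality for $q_0\equiv-\delta$. This gives b), and shows that $F=x_{0,1}$ if $e(0)\in\Omega^*$. The first part of c) follows. A solution that left $\Omega^*$ could be continued with the disturbances of b), and would then overshoot.
\end{proof}

Thus, for any leader motion, no controller can guarantee an overshoot below $F(t)-x_{0,1}(t)$, even if it knows all states and all future disturbances. Also, $\Omega^*$ contains every invariant set that can serve in the definition of non-overshooting consensus in \cite{li}. When c) applies, it is the robust viability kernel \cite{aubin} of the constraints $e_{i,1}\le0$. Our problem is to decide when one protocol has properties b) and c) of Definition \ref{def} on all rooted graphs.

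\section{Preliminaries}\label{Pre}

We use the following fact repeatedly.

\smallskip
\noindent(B) \emph{If $f$ is absolutely continuous on $[t_0,t_1]$, $f(t_0)\le c$, and $\dot f\le0$ wherever $f>c$, then $f\le c$ on $[t_0,t_1]$.}

\subsection{Elements of Graph Theory}

The next lemma collects forms of the classical maximum principle. The condition $j\notin Q$ always includes $j=0$.

\begin{lem}\label{max}
Let $Q$ be a set of followers.

a) If $f\in\R^{N+1}$ and $\Delta_if\le0$ for $i\in Q$, then $\max_jf_j=\max_{j\notin Q}f_j$. Arbitrary values of $\Delta_if$, $i\in Q$, and of $f_j$, $j\notin Q$, determine a unique $f$, which depends linearly on them.

b) Let $h_0=0$, $\Delta_ih=1$ for $i=\overline{1,N}$, and $H=\max_ih_i$. Then $h_i\ge1$ for all followers. If $\Delta_if\le c$ for all followers, then $f_i-f_0\le ch_i$.

c) Let $f_0,\dots,f_N$ be absolutely continuous on $[t_0,t_1]$, with $f_j\le0$ there for $j\notin Q$. For $i\in Q$, let $f_i(t_0)\le0$, and let $\dot f_i\le0$ wherever $\Delta_if>0$. Then $f\le0$ on $[t_0,t_1]$.
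\end{lem}
\begin{proof}
a) A maximum attained at $i\in Q$ is also attained at every $j$ with $p_{ij}>0$. Following a path backwards to $0$, we reach a maximizer outside $Q$. Applied to $\pm f$, this shows that the square linear system in the second claim is nonsingular.

b) Apply a) to $-h$ to get $h\ge0$, hence $h_i\ge1$. Then apply a) to $f-ch$.

c) Let $g_j=\max_{[t_0,t_1]}[f_j]_+$. For $i\in Q$, the inequality $f_i>\sum_jp_{ij}g_j$ implies $\Delta_if>0$. Hence (B) gives $\Delta_ig\le0$, and a) gives $g=0$.
\end{proof}

The number $H$ is the largest mean hitting time of the leader for the Markov chain $(p_{ij})$. It appears only in the estimates. By b), $\|e\|\le H\|z\|$, and clearly $\|z\|\le2\|e\|$.

\begin{lem}\label{relay}
Let $m>0$. On $[t_0,t_1]$, let all followers apply $u_i\in-\Sign\sigma_i$, where $\sigma_i=z_{i,n}-r_i$ and $r_i$ is Lipschitz with $|\dot r_i|\le m/(2H)$. Then $|\sigma_i(t)|\le2H\beta(t)$, where
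\[
\beta(t)=\big[\max\nolimits_j|\sigma_j(t_0)|-\tfrac m{2H}(t-t_0)\big]_+ .
\]
\end{lem}
\begin{proof}
Define $R$ by $R_0=0$ and $\Delta_iR=r_i$. By Lemma \ref{max}b), $|\dot R_i|\le m/2$. Let $g_j=e_{j,n}-R_j$, so that $\Delta_ig=\sigma_i$, and let $f=\pm g-\beta h$. Then $f_0=0$ and $f(t_0)\le0$. If $\Delta_if>0$, then $\pm\sigma_i>0$, so $u_i=\mp1$ and $\dot f_i\le-m+m/2+m/2=0$. Lemma \ref{max}c) gives $|g_j|\le H\beta$, and the claim follows.
\end{proof}

\subsection{Homogeneity and Landing Curves}

Let $\dn(s)=\diag\{\exp((n-k+1)s)\}_{k=1}^n$ be the weighted dilation used in \cite{polyakov}. For $\omega>0$, the change of variables
\begin{equation}\label{scale}
x_j(\cdot)\mapsto\dn(-\ln\omega)\,x_j(t_0+\omega\,\cdot)
\end{equation}
preserves \eqref{dyn} and all bounds on controls and disturbances. It maps the braking curves issued at time $t_0$ to those issued at time $0$.

To reach the origin from below, we use the two-point Hermite basis
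\[
\psi_k(s)=\tfrac{s^{k-1}}{(k-1)!}(1-s)^n\sum\nolimits_{l=0}^{n-k}\tbinom{n-1+l}{l}s^l,\quad k=\overline{1,n}.
\]
Let $c_n\ge1$ be the maximum of $\sum_k|\psi_k^{(l)}(s)|$ over $s\in[0,1]$ and $l=\overline{0,n}$. For $\zeta\in\R^n$ and $L>0$, define the \emph{landing curve}
\[
\rho_{\zeta,L}(t)=\sum\nolimits_{k=1}^n\zeta_kL^{k-1}\psi_k(t/L),\quad0\le t\le L,
\]
and set $\rho_{\zeta,L}(t)=0$ for $t>L$.

\begin{lem}\label{land}
The function $\rho=\rho_{\zeta,L}$ has a Lipschitz derivative of order $n-1$. It satisfies $\rho^{(k-1)}(0)=\zeta_k$ for $k=\overline{1,n}$, and
\[
|\rho^{(l)}|\le c_n\max\nolimits_k|\zeta_k|L^{k-1-l},\quad l=\overline{0,n}.
\]
If $\zeta\le0$, then $\rho\le0$.
\end{lem}
\begin{proof}
The sum in $\psi_k$ is a Taylor polynomial of $(1-s)^{-n}$, so $\psi_k(s)=s^{k-1}/(k-1)!+O(s^n)$. Also, $\psi_k$ is nonnegative on $[0,1]$ and has a zero of order $n$ at $1$. The bound follows from the definition of $c_n$.
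\end{proof}

\subsection{Motion Relative to the Braking Curves}

Let $m>0$. Put $y_j=1-\gamma+u_j+q_j$ and $d_j=\I y_j$. Then $x_{j,1}=b_j+\I^{n-1}d_j$ for $j=\overline{0,N}$, and
\begin{equation}\label{y}
m\le y_0\le2,\qquad1+u_i-2\gamma\le y_i\le1+u_i
\end{equation}
for every follower $i$. Follower $i$ measures the \emph{drop}
\begin{equation}\label{drop}
D_i(t)=z_{i,n}(0)-z_{i,n}(t)=-\Delta_id(t).
\end{equation}
Since $\Delta_ib=\pi_{z_i(0)}$, we have
\begin{equation}\label{zk}
z_{i,n+1-k}=\pi_{z_i(0)}^{(n-k)}-\I^{k-1}D_i,\quad k=\overline{1,n}.
\end{equation}

\begin{lem}\label{ramp}
Let $0\le\ell\le2t$, and let $E$ be continuous with $E(s)\ge[\ell-2(t-s)]_+$ on $[0,t]$. Then $(\I^{k-1}E)(t)\ge2(\ell/2)^k/k!$ for all $k\ge1$.
\end{lem}
\begin{proof}
The lower bound equals $2[s-s_0]_+$ with $s_0=t-\ell/2\ge0$. Integrate it $k-1$ times.
\end{proof}

\section{Least-Overshoot Finite-time Consensus Control Design}\label{MR}

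\subsection{Undisturbed Followers}\label{nom}

Let $\gamma=0$ and $\delta<1$, so that $m=1-\delta$. Fix a boundary layer width $\varepsilon\ge0$. Follower $i$ computes the threshold $\theta_i=\|z_i(0)\|+3^{n+1}\varepsilon$ and the gain
\begin{equation}\label{gain}
a_i=1-\I\big(K(1+u_i)\big),\qquad K(t)=\frac m{2(1+t)^2}.
\end{equation}
It brakes until its \emph{release time}
\begin{equation}\label{release}
T_i=\inf\{t\ge0:\ z_i(t)\le0,\ D_i(t)\ge\theta_i\}.
\end{equation}
At that time it sets $\lambda_i=K(T_i)$, $L_i=8c_n/\lambda_i$ and $\rho_i(t)=\rho_{z_i(T_i),L_i}(t-T_i)$. From then on it forms
\[
\sigma_i=\sum\nolimits_{k=1}^n\tbinom{n-1}{k-1}\lambda_i^{n-k}\big(z_{i,k}-\rho_i^{(k-1)}\big)
\]
and applies
\begin{equation}\label{law}
u_i\in\begin{cases}\{-a_i\},&\sigma_i>0,\\ [-a_i,a_i],&-\varepsilon\le\sigma_i\le0,\\ \{a_i\},&\sigma_i<-\varepsilon.\end{cases}
\end{equation}

This rule is a protocol. Indeed, clip $a_i$ to $[0,1]$ in \eqref{law}. Then $|u_i|\le1$, and $\int_0^\infty K=m/2$ gives $\delta\le a_i\le1$, so the clipping is never active. There are at most $N$ release times. Between them, the closed loop is a differential inclusion of linear growth with convex compact values, measurable in time and upper semicontinuous in the state. Its solutions exist and can be continued \cite{filippov}.

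\begin{thm}\label{thm1}
Let $\gamma=0$, $\delta<1$ and $\varepsilon\ge0$. On every rooted graph, the protocol \eqref{gain}--\eqref{law} has the following properties.

a) $\max_{j=\overline{0,N}}x_{j,1}(t)=F(t)$ for all $t\ge0$.

b) Let $\theta=\max_i\theta_i$, $T^*=1+(16nc_nH/m)^n\theta$ and $\Lambda=1/K(T^*)$. Then
\[
\|e(t)\|\le H\Lambda^{n-1}\varepsilon,\quad\forall t\ge T^*+8c_n\Lambda .
\]

c) For $\varepsilon=0$, it achieves stable finite-time consensus.
\end{thm}

\begin{proof}
\emph{Step 1: the gain margin is measured.} Define $a_0=1-\I(K(1+q_0))$. Then $a_0\ge\delta$, so $|u_j+q_j|\le a_j$ for all $j=\overline{0,N}$ and all times. This includes unreleased followers, for which $a_j=1$. Since $\dot z_{i,n}=\Delta_i(u+q)$,
\begin{equation}\label{margin}
u_i=\mp a_i\quad\Longrightarrow\quad\pm\dot z_{i,n}\le-\Delta_ia .
\end{equation}
As \eqref{gain} is affine in the input,
\begin{equation}\label{key}
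\Delta_ia(t)=-\int_0^tK(s)\dot z_{i,n}(s)\,ds .
\end{equation}

\emph{Step 2: a released follower stays in its layer.} Let $T_i<\infty$. Write $\lambda=\lambda_i$ and $D=D_i(T_i)\ge\theta_i$. On $[0,T_i]$ we have $0\le\dot D_i\le2$. Hence $|z_{i,n}|\le2D$ there, and by integration
\begin{equation}\label{pre}
|z_{i,k}(t)|\le2D(1+t)^{n-k},\quad t\le T_i .
\end{equation}
Since $L_i\ge1+T_i$, Lemma \ref{land} gives $\rho_i\le0$ and
\begin{equation}\label{rhob}
|\rho_i^{(l)}|\le2c_nDL_i^{n-1-l},\qquad|\rho_i^{(n)}|\le\lambda D/4 .
\end{equation}

For $t\ge T_i$ put $\xi=z_{i,1}-\rho_i$ and $S(t)=\max_{[T_i,t]}|\sigma_i|$. The functions $\phi_k=(\frac d{dt}+\lambda)^{k-1}\xi$, $k=\overline{1,n}$, vanish at $T_i$ and satisfy
\begin{equation}\label{casc}
\dot\phi_k=-\lambda\phi_k+\phi_{k+1}\ \ (k<n),\qquad\phi_n=\sigma_i .
\end{equation}
Thus $|\phi_k|\le\lambda^{k-n}S$, and the binomial formula yields
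\begin{equation}\label{xi}
|\xi^{(l)}|\le2^l\lambda^{l+1-n}S,\quad l=\overline{0,n-1}.
\end{equation}
Differentiating $\sigma_i$ and using \eqref{rhob} and \eqref{xi}, we get
\begin{equation}\label{sdot}
|\dot\sigma_i-\dot z_{i,n}|\le\lambda D/4+2(3^{n-1}-2^{n-1})\lambda S .
\end{equation}

We now bound \eqref{key} from below. Since $K$ decreases, the interval $[0,T_i]$ contributes at least $\lambda D$. On $[T_i,t]$ we have $\dot z_{i,n}=\rho_i^{(n)}+\xi^{(n)}$. Here $|\int K\rho_i^{(n)}|\le\lambda D/4$, while integration by parts gives $|\int K\xi^{(n)}|\le\lambda\max|\xi^{(n-1)}|\le2^{n-1}\lambda S$. Therefore
\[
\Delta_ia\ge3\lambda D/4-2^{n-1}\lambda S .
\]
Let $v$ be the distance from $\sigma_i$ to $[-\varepsilon,0]$. Wherever $v>0$, \eqref{margin}, \eqref{sdot} and $D\ge3^{n+1}\varepsilon$ give
\[
\dot v\le-\lambda D/2+3^n\lambda S\le3^n\lambda(S-\varepsilon).
\]
Put $V(t)=\max_{[T_i,t]}v$. Since $S-\varepsilon\le V$ and $v(T_i)=0$, we obtain $V(t)\le3^n\lambda\int_{T_i}^tV$. By Gronwall's inequality, $V=0$. Thus $-\varepsilon\le\sigma_i\le0$ for all $t\ge T_i$. The cascade \eqref{casc} preserves signs, so $\xi\le0$ and
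\begin{equation}\label{below}
z_{i,1}(t)\le\rho_i(t)\le0,\quad t\ge T_i .
\end{equation}
Moreover, \eqref{rhob} and \eqref{xi} give
\begin{equation}\label{post}
D_i(t)\le\theta_i+2c_nD+2^{n-1}\varepsilon\le4c_nD,\quad t\ge T_i .
\end{equation}

\emph{Step 3: overshoot.} Fix $t$ and let $Q$ be the set of released followers. By \eqref{below}, Lemma \ref{max}a) applies to $f_j=x_{j,1}(t)$. Every follower outside $Q$ has $x_{j,1}(t)=b_j(t)$. Hence $\max_jx_{j,1}(t)\le F(t)$, and Lemma \ref{bench}a) gives equality.

\emph{Step 4: every follower is released.} Let $t<T_i$, where $T_i=\infty$ is allowed. Then either $D_i(t)<\theta_i$, or $z_{i,n+1-k}(t)>0$ for some $k$. In the second case we use \eqref{zk} and Lemma \ref{ramp} with $E=D_i$ and $\ell=D_i(t)$, which applies because $0\le\dot D_i\le2$. This gives
\[
2\big(D_i(t)/2\big)^k/k!\le\theta(1+t)^{k-1}.
\]
Since $(k!)^{1/k}\le n$, in both cases
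\begin{equation}\label{Db}
D_i(t)\le G(t):=2n\,\theta^{1/n}(1+\theta+t)^{1-1/n}.
\end{equation}
This also holds at a finite $T_i$, by continuity and $D_i(0)=0$. With \eqref{post}, we get $D_j\le4c_nG$ for all followers at all times. By \eqref{drop} and Lemma \ref{max}b),
\[
d_0(t)-d_i(t)\le4c_nHG(t).
\]
If $1+\theta\le t\le T_i$, then $d_i(t)=0$ and $d_0(t)\ge mt$, so $mt\le16nc_nH\theta^{1/n}t^{1-1/n}$. Therefore $T_i\le T^*$.

\emph{Step 5: convergence.} We now have $1/\Lambda\le\lambda_i\le1/2$. For $t\ge T^*+8c_n\Lambda$ all landing curves vanish, and \eqref{xi} gives $\|z\|\le\Lambda^{n-1}\varepsilon$. This proves b). For $\varepsilon=0$ and $\theta\le1$, the numbers $T_i$ and $L_i$ are bounded in terms of $n,m,H$. Then \eqref{pre}, \eqref{rhob} and \eqref{Db} give $\sup_t\|z(t)\|\le C\theta^{1/n}$ with $C=C(n,m,H)$. This proves c).
\end{proof}

\begin{remark}
For $\varepsilon>0$, the rule \eqref{law} contains the continuous feedback $u_i=-a_i\,\mathrm{sat}(1+2\sigma_i/\varepsilon)$, as well as a relay with hysteresis. Claim a) holds exactly for both. The least overshoot in Theorem \ref{thm1} therefore needs neither an algebraic loop nor an ideal sliding mode.
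\end{remark}

\subsection{Robustness Analysis}\label{rob}

For $\gamma>0$, a drop may be caused by the follower's own disturbance, and a braking neighbor may decelerate faster than the follower can. The design above then no longer applies. We replace it by a sequence of rounds, each containing a test.

Let $m>0$ and $L=8c_n/m$. The \emph{unit round} occupies $[0,2+L]$. Follower $i$ sets
\[
\ell_i=2\max_{k=\overline{1,n}}\big(4\,k!\,\|z_i(0)\|\big)^{1/k},\qquad\alpha_i=3\,n!\,\|z_i(1)\|,
\]
the latter at time $1$. On $[0,2)$ it applies
\begin{equation}\label{ret}
\begin{gathered}
u_i\in-\Sign(z_{i,n}-r_i),\\
r_i(t)=z_{i,n}(0)-\ell_i-\alpha_i[t-1]_+ .
\end{gathered}
\end{equation}
At time $2$ it checks whether
\begin{equation}\label{test}
z_i(2)\le0,\quad\|z_i(2)\|\le2D_i(2),\quad\int_0^2(1+u_i)\ge4\gamma .
\end{equation}
If all three conditions hold, it applies on $[2,2+L]$
\begin{equation}\label{app}
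u_i\in-\Sign\big(z_{i,n}-\rho_i^{(n-1)}\big),\quad\rho_i(t)=\rho_{z_i(2),L}(t-2).
\end{equation}
Otherwise it brakes on $[2,2+L]$. By Lemma \ref{land} and \eqref{y}, a follower that passes the test satisfies
\begin{equation}\label{pass}
\rho_i\le0,\qquad|\rho_i^{(n)}|\le\tfrac m4D_i(2),\qquad d_i(2)\ge0 .
\end{equation}

We first show that the round is safe, whichever followers pass.

\begin{lem}\label{safe}
Let $m>0$. During the unit round, $x_{i,1}\le F$ for all followers. Moreover, the followers' braking curves issued at time $2+L$ do not exceed $F$ on $[2+L,\infty)$.
\end{lem}

\begin{proof}
We construct two families of scalar comparison trajectories, $\hat x_j$ and $\tilde x_j$.

\emph{Step 1: the interval $[0,2]$.} Let $\hat d_j(t)=\max_{[0,t]}d_j$ and $M_i=\sum_jp_{ij}\hat d_j$. By \eqref{y}, these functions vanish at $0$ and have derivatives in $[0,2]$, and $\hat d_0=d_0$. We claim that
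\begin{equation}\label{refl}
\hat d_i(t)\le[M_i(t)-\ell_i]_+,\quad t\le2 .
\end{equation}
Indeed, if $s\le t$ and $d_i(s)$ exceeds the right-hand side, then $\Delta_id(s)>-\ell_i$, so $z_{i,n}(s)>r_i(s)$. Follower $i$ then brakes and $\dot d_i(s)\le0$. Hence (B) gives \eqref{refl}. It follows that
\[
E_i:=-\Delta_i\hat d\ge\min\{M_i,\ell_i\}\ge0 .
\]

Put $\hat x_j=b_j+\I^{n-1}\hat d_j$. Then $\hat x_0=x_{0,1}$, and
\begin{equation}\label{dom}
x_{j,k}\le\hat x_j^{(k-1)}\ \text{ on }[0,2],\quad k=\overline{1,n}.
\end{equation}
If $\hat d_i(t)=0$, then $\hat x_i(t)=b_i(t)$. If $\hat d_i(t)>0$, then $\ell_i<M_i(t)\le2t$ by \eqref{refl}, and so $E_i(s)\ge[\ell_i-2(t-s)]_+$ for $s\le t$. By Lemma \ref{ramp} and the choice of $\ell_i$, for $k=\overline{1,n}$,
\begin{equation}\label{neg}
\begin{aligned}
\Delta_i\hat x^{(n-k)}(t)&=\pi_{z_i(0)}^{(n-k)}(t)-(\I^{k-1}E_i)(t)\\
&\le(\exp(2)-8)\|z_i(0)\|\le0 .
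\end{aligned}
\end{equation}

\emph{Step 2: extension of $\hat x$.} For $t>2$ keep $\hat d_0=d_0$, set
\[
\hat d_i(t)=\hat d_i(2)\big(1+\tfrac m4(t-2)\big),\quad i=\overline{1,N},
\]
and define $\hat x_j$ by the same formula as before. Since $y_0\ge m$ and $d_0(2)\le4$, we have
\begin{equation}\label{res}
\tfrac d{dt}\hat d_j\ge\tfrac m4\hat d_j(2),\quad t>2,\quad j=\overline{0,N},
\end{equation}
with equality for followers. Therefore $\Delta_i\hat x^{(n)}\le-\frac m4E_i(2)\le0$ for $t>2$. If $\hat d_i(2)>0$, this and \eqref{neg} give $\Delta_i\hat x\le0$ on $[2,\infty)$. If $\hat d_i(2)=0$, then $\hat x_i\equiv b_i$.

Thus, at each $t\ge0$, each follower has $\hat x_i=b_i$ or $\Delta_i\hat x\le0$. Lemma \ref{max}a) gives $\hat x_j\le F$ on $[0,\infty)$ for all $j$. With \eqref{dom}, this proves $x_{i,1}\le F$ on $[0,2]$.

\emph{Step 3: the landing.} Let $Q$ be the set of followers that pass \eqref{test}. For $t\ge2$, define $\tilde x$ by
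\[
\tilde x_j=\hat x_j\ \ (j\notin Q),\qquad\Delta_i\tilde x=\rho_i\ \ (i\in Q).
\]
We apply Lemma \ref{max}a) three times. First, $\rho_i\le0$ gives $\tilde x_j\le F$ on $[2,\infty)$. Second, $\Delta_i\tilde x^{(k-1)}(2)=z_{i,k}(2)$ for $i\in Q$, so \eqref{dom} gives
\begin{equation}\label{init}
x_{j,k}(2)\le\tilde x_j^{(k-1)}(2)\quad\text{for all }j,k.
\end{equation}
Third, put $\tilde y_j=\tilde x_j^{(n)}+1-\gamma$. For $j\notin Q$, \eqref{res} gives $\tilde y_j\ge\frac m4[d_j(2)]_+$. For $i\in Q$, \eqref{pass} and \eqref{drop} give
\[
\Delta_i\tilde y=\rho_i^{(n)}\ge-\tfrac m4D_i(2)=\tfrac m4\Delta_id(2).
\]
Hence $\tilde y_i\ge\frac m4d_i(2)$ on $Q$. The last inequality in \eqref{pass} now yields
\begin{equation}\label{feas}
\tilde y_j\ge0\ \text{ on }[2,\infty)\quad\text{for all }j.
\end{equation}
In words, no comparison trajectory decelerates faster than a follower is sure to be able to.

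\emph{Step 4: comparison.} On $[2,2+L]$ let $f_j=x_{j,n}-\tilde x_j^{(n-1)}$. Then $f_0=0$, $f(2)\le0$ and $\dot f_j=y_j-\tilde y_j$. By \eqref{y} and \eqref{feas}, $\dot f_i\le0$ whenever follower $i$ brakes. Followers outside $Q$ brake throughout, so $f_i\le0$ for them. A follower in $Q$ brakes whenever $\Delta_if=z_{i,n}-\rho_i^{(n-1)}$ is positive. Lemma \ref{max}c) gives $f\le0$.

Integrating from \eqref{init}, we obtain $x_{j,k}\le\tilde x_j^{(k-1)}$ on $[2,2+L]$ for all $k$. In particular $x_{j,1}\le F$. Finally, the braking curve of follower $i$ issued at $2+L$ starts componentwise below $\tilde x_i$, and its $n$th derivative is $\gamma-1\le\tilde x_i^{(n)}$. It therefore stays below $\tilde x_i\le F$.
\end{proof}

Next we show that the round removes small errors exactly.

\begin{lem}\label{local}
Let $\mu>0$ and
\begin{equation}\label{small}
\|z(0)\|\le\theta^*:=\Big(\frac\mu{600\,n\,n!\,H^2}\Big)^n .
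\end{equation}
Then $z(2+L)=0$, and $\|z(t)\|\le C\|z(0)\|^{1/n}$ during the unit round, where $C=C(n,m,H)$.
\end{lem}

\begin{proof}
Put $\kappa=8n\|z(0)\|^{1/n}$. Since $\theta^*<1$, we have $\|z_i(0)\|\le\ell_i\le\kappa$. By \eqref{small},
\begin{equation}\label{kap}
37\,n!\,H\kappa\le\frac\mu{2H}\le\frac m{2H}.
\end{equation}
On $[0,1]$, Lemma \ref{relay} gives $|z_{i,n}-r_i|\le2H\kappa$, and $z_{i,n}(1)=r_i(1)$. Hence $|z_{i,n}|\le4H\kappa$ and $\|z_i\|\le12H\kappa$ on $[0,1]$. Consequently
\[
\ell_i+\alpha_i\le37\,n!\,H\kappa .
\]
By \eqref{kap} and Lemma \ref{relay}, $z_{i,n}=r_i$ on $[1,2]$. Thus $D_i(2)=\ell_i+\alpha_i$ and
\[
z_{i,k}(2)=\sum_{l=0}^{n-k}\frac{z_{i,k+l}(1)}{l!}-\frac{\alpha_i}{(n-k+1)!}.
\]
The modulus of the sum is at most $3\|z_i(1)\|=\alpha_i/n!$. Therefore $z_i(2)\le0$ and $\|z_i(2)\|\le2\alpha_i\le2D_i(2)$. Moreover, \eqref{y}, \eqref{drop} and Lemma \ref{max}b) give
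\begin{equation}\label{cert}
\int_0^2(1+u_i)\ge d_i(2)\ge2m-H\max_jD_j(2)\ge2m-\frac\mu2 .
\end{equation}
As $2m=4\gamma+2\mu$, all followers pass \eqref{test}.

By \eqref{pass} and \eqref{kap}, $|\rho_i^{(n)}|\le m/(2H)$. Lemma \ref{relay} then gives $z_{i,n}=\rho_i^{(n-1)}$ on $[2,2+L]$. Hence $z_{i,1}=\rho_i$ there, and $z(2+L)=0$. On the three stages, $\|z_i\|$ is bounded by $12H\kappa$, $2\alpha_i$ and $2c_nL^{n-1}\alpha_i$, respectively, which gives the estimate.
\end{proof}

The followers do not know $\theta^*$, but homogeneity makes this unnecessary. Let
\begin{equation}\label{sched}
t_0=0,\quad\omega_\nu=(1+t_\nu)^2,\quad t_{\nu+1}=t_\nu+(2+L)\omega_\nu .
\end{equation}
On $[t_\nu,t_{\nu+1})$, follower $i$ runs the unit round in the time $s=(t-t_\nu)/\omega_\nu$ on the measurement $\dn(-\ln\omega_\nu)z_i(t_\nu+\omega_\nu s)$. A bounded interval contains finitely many stages, so solutions exist and can be continued as in Section \ref{nom}.

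\begin{thm}\label{thm2}
Let $\delta+3\gamma<1$. On every rooted graph, the protocol \eqref{ret}--\eqref{app}, \eqref{sched} achieves the least overshoot and stable finite-time consensus. Its settling time is at most $(3+L)^3\Theta^4$, where $\Theta=(\|z(0)\|+4)/\theta^*$.
\end{thm}

\begin{proof}
By \eqref{scale}, Lemmas \ref{safe} and \ref{local} apply to every round in the scaled variables. Let $F_\nu$ be the front \eqref{front} built from the states at time $t_\nu$. Lemma \ref{safe} gives $x_{i,1}\le F_\nu$ on $[t_\nu,t_{\nu+1}]$ and $F_{\nu+1}\le F_\nu$ on $[t_{\nu+1},\infty)$. By induction, $x_{i,1}\le F$ at all times.

Since $|\dot z_{i,n}|\le4$, integration gives
\[
|z_{i,k}(t)|\le(\|z(0)\|+4)(1+t)^{n-k+1}.
\]
The scaled measurement at the start of round $\nu$ thus has norm at most $(\|z(0)\|+4)/(1+t_\nu)$. Let $\nu$ be the first index with $1+t_\nu\ge\Theta$. Lemma \ref{local} gives $z(t_{\nu+1})=0$, and it then gives $z\equiv0$ in all later rounds. We have $\nu\ge1$ and $1+t_{l+1}\le(3+L)(1+t_l)^2$ for every $l$, so $t_{\nu+1}\le(3+L)^3\Theta^4$.

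Finally, $\omega_0=1$. If $\|z(0)\|\le\theta^*$, Lemma \ref{local} applies to the first round, and $\sup_t\|z(t)\|\le C\|z(0)\|^{1/n}$.
\end{proof}

\subsection{Sharpness of the Disturbance Bound}

The factor $3$ entered through the last condition in \eqref{test}. No other protocol can improve it.

\begin{thm}\label{thm3}
For $n\ge2$ and $\delta,\gamma\ge0$, the following are equivalent.

a) $\delta+3\gamma<1$.

b) Some protocol achieves the least overshoot and stable finite-time consensus on every rooted graph.

c) Some protocol achieves asymptotic consensus, with no overshoot from $\Omega^*$, on both graphs $0\to1$ and $0\to1\to2$.
\end{thm}

\begin{proof}
Theorem \ref{thm2} shows that a) implies b), and Lemma \ref{bench}c) shows that b) implies c). Assume c).

On the graph $0\to1$, take $q_0\equiv-\delta$ and $q_1\equiv\gamma$. Then $z_1=e_1$ and
\begin{equation}\label{one}
\dot z_{1,n}=1+u_1-m .
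\end{equation}
If $m\le0$, then $z_{1,n}$ cannot decrease, and consensus fails from $z_{1,n}(0)>0$. Hence $m>0$. Suppose that a) fails, so that $0<m\le2\gamma$.

Let $(\zeta,v)$ be the measurement and control in a solution on this graph with $\zeta(0)=-\eta_1$. Since $\zeta_1=-1+\I^{n-1}\zeta_n$ tends to $0$, there is a time $t^*$ with $\zeta_n(t^*)>0$. The polynomial $\pi_{\zeta(t^*)}$ has a positive leading coefficient, so we can fix $\tau>t^*$ with
\begin{equation}\label{tau}
\pi_{\zeta(t^*)}(\tau-t^*)>0 .
\end{equation}

Now consider $0\to1\to2$. Let
\[
g(t)=-\tfrac m{n!}(t-\tau)^2(t+1)^{n-2},
\]
and take $e_{1,k}(0)=g^{(k-1)}(0)$ and $e_2(0)=e_1(0)-\eta_1$. Then $\pi_{e_1(0)}(t)-mt^n/n!=g(t)\le0$ for $t\ge0$, so $e(0)\in\Omega^*$. Choose the disturbances
\[
q_0\equiv-\delta,\quad q_1\equiv\gamma,\quad q_2(t)=\begin{cases}\gamma-m,&t\le t^*,\\ \gamma,&t>t^*.\end{cases}
\]
They are admissible because $m\le2\gamma$. In every solution, $e_{1,1}=g+\I^n(1+u_1)$. Since $g(\tau)=0$ and there is no overshoot, every solution has $u_1=-1$ on $[0,\tau]$ and $e_{1,1}(\tau)=0$.

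While follower $1$ brakes, follower $2$ obeys $\dot z_{2,n}=1+u_2-m$ on $[0,t^*]$, which is \eqref{one}, and $z_2(0)=-\eta_1$. Take any solution, restrict it to $[0,t^*]$, and replace the motion of follower $2$ by $x_2=x_1+\zeta$, $u_2=v$. The result is again a solution on $[0,t^*]$, because the pair $(\zeta,v)$ is allowed and follower $1$ does not measure follower $2$. Extend it to $[0,\infty)$.

On $[t^*,\tau]$ follower $1$ still brakes, so $\dot z_{2,n}=1+u_2\ge0$. By \eqref{tau},
\[
e_{2,1}(\tau)=z_{2,1}(\tau)\ge\pi_{\zeta(t^*)}(\tau-t^*)>0 .
\]
This is an overshoot from $\Omega^*$, which contradicts c).
\end{proof}

\begin{remark}
When $\delta+3\gamma\ge1$, a follower cannot distinguish a decelerating leader from a neighbor that is braking at its limit. Each follower in the proof has one neighbor, so separate measurements on each edge would not help. The proof does use two features of the problem: a follower is not told whether its neighbor is the leader, and safety is required on all of $\Omega^*$, including its boundary.
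\end{remark}

In \cite{li} the agents know their own states. A single component is enough to remove the obstruction.

\begin{Coro}\label{abs}
Suppose that follower $i$ measures $x_{i,n}$ in addition to $z_i$. Then b) and c) of Theorem \ref{thm3} are each equivalent to $\delta+\gamma<1$. This condition is also necessary for asymptotic consensus under centralized control.
\end{Coro}
\begin{proof}
Necessity follows from \eqref{one} for any controller. Let $m>0$, and replace the last condition in \eqref{test} by
\[
d_i(2)=x_{i,n}(2)-x_{i,n}(0)+2(1-\gamma)\ge0 .
\]
Then \eqref{pass} and Lemma \ref{safe} are unchanged. Lemma \ref{local} holds with $m$ in place of $\mu$, because \eqref{cert} becomes $d_i(2)\ge3m/2$. The proof of Theorem \ref{thm2} applies with the same replacement and gives b), hence c).
\end{proof}

\section{An Illustrative Example}\label{Ex}

The values in this section are computed in closed form. For point-mass robots, $n=2$, the safe set is given by the stopping distance:
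\[
\Omega^*=\{e:\ e_{i,1}+[e_{i,2}]_+^2/(2m)\le0,\ i=\overline{1,N}\}.
\]
Take $\delta=\gamma=\varepsilon=0$, the graph $0\to1\to2$, and
\[
e_1(0)=(-2,0)^\top,\qquad e_2(0)=(-\tfrac12,1)^\top .
\]
Robot $2$ has no stopping distance to spare, and it sees only robot $1$, which is behind it. Under \eqref{gain}--\eqref{law} both robots brake on $[0,2]$. There $e_{2,1}(t)=-(t-1)^2/2$, so robot $2$ touches the leader's position at $t=1$ without passing it. Robot $1$ is released at $T_1=2$ with $z_1=(-4,-2)^\top$. Since $c_2=10$ and $\lambda_1=1/18$, its landing takes $L_1=1440$ time units. Robot $2$ is released later, once it has fallen behind robot $1$, and by \eqref{below} it never passes that robot again. As the value of $L_1$ shows, the constants were not chosen for speed.

If the leader and the followers have the same disturbance bound $\delta=\gamma$, Theorem \ref{thm3} allows any bound below one quarter of the actuator limit. With a velocity sensor on each robot, Corollary \ref{abs} allows any bound below one half.

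\section{Conclusion}\label{Con}

For saturated integrator chains of order $n\ge2$ on fixed rooted digraphs, identical followers with relative measurements and a common clock can combine finite-time consensus with the least centralized overshoot exactly when $\delta+3\gamma<1$. They need no messages and no knowledge of the graph. With one absolute measurement per follower, the condition becomes $\delta+\gamma<1$.

Only the overshoot is optimized. The followers may first fall far behind the leader, and the settling time bounds, although polynomial in $H$ and in the initial error, are conservative. Stability refers to perturbations of the state at the common starting time. For $\gamma>0$, convergence is proved for ideal relays and exact measurements. Unsynchronized clocks, switching graphs and unmatched disturbances are not covered.

\end{document}
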